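# The random sampling theorem as a module: two-phase Z-estimation without empirical process conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Z-theorems for two-phase sampling are usually proved by carrying the Glivenko–Cantelli and Donsker hypotheses of a random sampling theorem over to a weighted sample. This article asks whether the conclusion of that theorem is enough. For finitely many estimating equations it is. Under moment and quadratic mean continuity conditions, all consistent approximate roots are asymptotically linear under random sampling if and only if this holds under inverse probability weighting, and if and only if it holds for a bootstrap with bounded multipliers. The property then passes to calibrated weights and to dependent stratified designs. For one equation the property is equivalent to Huber's stochastic equicontinuity condition. For two equations it is strictly weaker: a Nikodym set gives an example in which equicontinuity fails arbitrarily close to the estimator. The transfer can fail for unbounded weights, including those of Efron's bootstrap. With infinitely many equations, it can fail whenever the sampling probability is not constant.

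## 1. Introduction

A two-phase study measures inexpensive variables on a large sample and expensive variables on a subsample. An estimating equation designed for random sampling (RS) is then weighted by inverse sampling probabilities, and the weights may be calibrated to phase I totals (Deville and Särndal, 1992). Hu (2024) organizes the asymptotic theory of these estimators as a modular system. Five conditions on the estimating function are checked once, and they give limit theorems for the RS, weighted and calibrated estimators. Two of the five are stochastic: a Glivenko–Cantelli condition and a Donsker condition.

The modular view raises a question. A user of a module should need to know only what it delivers. Suppose we are told that the RS Z-theorem holds for an estimating function, but not why. Do the two-phase theorems follow?

The general results we know work with the empirical process. Breslow and Wellner (2007), Saegusa and Wellner (2013) and Nan and Wellner (2013) assume Donsker or equicontinuity conditions. Han and Wellner (2021) transfer such conditions to a wide range of designs, and note that the Donsker assumption is minimal for convergence of the weighted process. For the bootstrap, Giné and Zinn (1990) give an equivalence for processes, while results for estimators again assume equicontinuity or a Donsker class (Saegusa, 2014; Tang and Westling, 2024). Cross-fitting avoids such assumptions on nuisance parameters by changing the estimator (Chernozhukov et al., 2018; Lin and Han, 2026). We have not found an equivalence for the roots themselves.

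We prove the following.

1. With finitely many equations, the RS conclusion is necessary and sufficient for the two-phase conclusion. The parameter may include an infinite-dimensional nuisance component.
2. The equicontinuity condition of Huber (1967) is necessary for the RS conclusion with one equation, but not with two. The first result therefore covers equations to which the process theorems do not apply.
3. The transfer requires bounded weights. With infinitely many equations it requires a constant sampling probability.

Two ideas are borrowed. Thinning a survey sample to obtain a random sample is the inverse sampling of Hinkins, Oh and Scheuren (1997) and Rao, Scott and Benhin (2003). We use it only inside proofs. Our variance bound adapts the leave-one-out argument used for suprema of empirical processes (Boucheron, Lugosi and Massart, 2013) to the distance between a point and the range of a vector-valued process.

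Section 2 fixes notation. Section 3 describes the data structures and proves the positive results. Section 4 gives three examples that mark their limits, and Section 5 is a discussion. The lemmas are proved in the appendices.

## 2. The Parameter and the Estimating Function

Let $X$ have distribution $P$ on a standard Borel space. The parameter $\alpha$ ranges over a subset $\mathbb L_0$ of a normed space. The estimating function $\psi_\alpha(x)$ takes values in $\mathbb R^d$, with Euclidean norm $|\cdot|$, and the target $\alpha_0$ satisfies $P\psi_{\alpha_0}=0$. No model for $P$ is assumed. Write
$$\psi_0=\psi_{\alpha_0},\qquad g_\alpha=\psi_\alpha-\psi_0,\qquad \Sigma=P\psi_0\psi_0^T .$$

We seek a linear expansion of $D(\hat\alpha)$, where $D:\mathbb L_0\to\mathbb R^d$ is a given map. The usual choice is $D(\alpha)=\dot\Psi_0(\alpha-\alpha_0)$, where $\dot\Psi_0$ is the derivative of $\alpha\mapsto P\psi_\alpha$ at $\alpha_0$.

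We assume that $\mathbb L_0$ carries a standard Borel structure for which $\|\alpha-\alpha_0\|$, $D(\alpha)$ and $(\alpha,x)\mapsto\psi_\alpha(x)$ are measurable. Events of the form "there exists $\alpha$ such that …" are then universally measurable, and such an $\alpha$ can be selected measurably by the Jankov–von Neumann theorem (Kechris, 1995).

## 3. Data Structures and Assumptions

Throughout, $X_1,\dots,X_N$ are i.i.d. from $P$, with empirical measure $\mathbb P_N$ and $\mathbb G_N=\sqrt N(\mathbb P_N-P)$.

A *scheme* consists of random weights $w_1,\dots,w_N\ge0$ and a random offset $b_N=O_p(N^{-1/2})$ that does not depend on $\alpha$. Put
$$\mathbb P_N^w=\frac1N\sum_{i=1}^N w_i\delta_{X_i},\qquad \Psi_N(\alpha)=\mathbb P_N^w\psi_\alpha+b_N,\qquad Z_N=\sqrt N\,\Psi_N(\alpha_0).$$
Then
$$\sqrt N\,\Psi_N(\alpha)=Z_N+\sqrt N\,\mathbb P_N^w g_\alpha. \tag{3.1}$$
A scheme is *admissible* if it satisfies two assumptions.

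**A.3.1.** There is $t\in(0,1)$ such that $\Pr(\max_i tw_i\le1/2)\to1$ and the following holds. Given the data, draw independent Bernoulli variables $\xi_i$ with means $\min(tw_i,1)$. Then the law of $\sum_i\xi_i\delta_{X_i}$ is contiguous to its law when the $\xi_i$ are i.i.d. Bernoulli$(t)$ and independent of the data.

**A.3.2.** The sequence $Z_N$ is tight, and each of its weak limit points is absolutely continuous.

Neither assumption involves $\psi_\alpha$ for $\alpha\ne\alpha_0$.

A scheme is *simple* if the pairs $(X_i,w_i)$ are i.i.d. from a fixed law, $w_i$ is bounded, $E(w_i\mid X_i)=1$, and $Z_N$ has a nonsingular normal limit. A simple scheme is admissible, because for small $t$ the two laws in A.3.1 coincide.

### 3.1 Z-Estimators Construction

Every estimator we consider is an exact or approximate root of $\Psi_N$. In this subsection $\Sigma$ is finite and nonsingular, and $b_N=0$ unless stated otherwise.

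**With random sampling**, $w_i=1$. **With a bounded multiplier bootstrap**, the $w_i$ are bounded, i.i.d. with mean one, and independent of the data. Both schemes are simple.

**With two-phase variable probability sampling (VPS)**, the triples $(X_i,V_i,R_i)$ are i.i.d. with law $Q$. Here $V$ is observed at phase I, $R$ indicates selection into phase II, and $\Pr(R=1\mid X,V)=\pi_0(V)\ge\sigma>0$. The weights are $W_i=R_i/\pi_0(V_i)$. We allow the augmentation $b_N=-\mathbb P_N(W-1)\phi(V)$ of Robins, Rotnitzky and Zhao (1994), with $\phi$ fixed and square integrable. The scheme is simple, and $Z_N$ has limiting covariance
$$\Sigma_\phi=\Sigma+Q\left[\frac{1-\pi_0(V)}{\pi_0(V)}\{\psi_0(X)-\phi(V)\}^{\otimes2}\right]. \tag{3.2}$$

**With calibration**, $w_i=W_i\exp(-\hat\gamma^T\tilde V_i)$, where $\tilde V$ is a bounded function of $V$ and $Q\tilde V\tilde V^T$ is positive definite. The vector $\hat\gamma$ solves $\sum_i w_i\tilde V_i=\sum_i\tilde V_i$, and is set to zero if there is no solution.

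**With a dependent stratified design**, there are labels $S_i\in\{1,\dots,J\}$, each of positive probability, such that the pairs $(X_i,S_i)$ are i.i.d. The weights are bounded by a constant and are independent of $(X_i)_{i\le N}$ given all the labels. If stratum $j$ has $N_j$ members, we require $\sum_{S_i=j}w_i=N_j+O_p(\sqrt N)$. The dependence among the weights is otherwise arbitrary.

**Lemma 3.1.** *(a) The calibrated scheme is admissible, and $Z_N\rightsquigarrow N(0,\Sigma_\phi)$ with $\phi=Q(\psi_0\tilde V^T)(Q\tilde V\tilde V^T)^{-1}\tilde V$.*

*(b) A dependent stratified design satisfies A.3.1. It satisfies A.3.2 if $E\,\mathrm{Var}(\psi_0\mid S)$ is nonsingular.*

The proof is in Appendix B.

### 3.2 Conclusions as Components

The five conditions of Hu (2024) are:

- ① the class $\{\psi_\alpha\}$ is Glivenko–Cantelli;
- ② $\alpha_0$ is a well-separated zero of $P\psi_\alpha$;
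- ③ the class is Donsker near $\alpha_0$;
- ④ $P\psi_\alpha$ has a continuously invertible Fréchet derivative at $\alpha_0$;
- ⑤ $P|g_\alpha|^2\to0$ as $\alpha\to\alpha_0$.

Her two-phase theorems also take $\psi$ to be uniformly bounded. We keep only the following.

**Condition M.** The matrix $\Sigma$ is finite and nonsingular, ⑤ holds, and $|g_\alpha|\le G$ for all $\alpha$ near $\alpha_0$, where $PG^2<\infty$.

The other conditions are replaced by the conclusions they are meant to produce. A scheme has **property (C)** if, for every $\delta>0$,
$$\lim_{\epsilon\downarrow0}\limsup_{N\to\infty}\Pr\{\exists\alpha:\ |\Psi_N(\alpha)|<\epsilon,\ \|\alpha-\alpha_0\|>\delta\}=0 .$$
Fix $\beta\ge0$, ordinarily $\beta=0$, and define the event
$$B_N(\epsilon,\delta)=\left\{\exists\alpha:\ \|\alpha-\alpha_0\|<\epsilon N^{-\beta},\ \sqrt N|\Psi_N(\alpha)|<\epsilon,\ |\sqrt N D(\alpha)+Z_N|>\delta\right\}.$$
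A scheme has **property (L)** if $\lim_{\epsilon\downarrow0}\limsup_N\Pr B_N(\epsilon,\delta)=0$ for every $\delta>0$.

Under (C), every sequence with $\Psi_N(\hat\alpha)=o_p(1)$ is consistent. Under (L), every sequence with $\|\hat\alpha-\alpha_0\|=o_p(N^{-\beta})$ and $\Psi_N(\hat\alpha)=o_p(N^{-1/2})$ satisfies
$$\sqrt N D(\hat\alpha)=-Z_N+o_p(1). \tag{3.3}$$
The converse implications hold whenever one such sequence exists, since it can be replaced by an offending $\alpha$ when there is one. Thus (C) and (L) are the conclusions of the standard Z-theorems, such as Theorems 5.9 and 19.26 of van der Vaart (1998).

*Remark 1.* Only the number of equations is finite. One may take $\alpha=(\theta,\eta)$ with $\eta$ a nuisance function, let $D$ depend on $\theta$ alone, and set $\beta=1/4$. Property (L) then asserts the expansion for every choice of nuisance estimate in the parameter space that attains this rate.

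### 3.3 Theoretical Tools and Asymptotic Results

We need two lemmas, proved in Appendix A. The first shows that the range of an empirical process over functions of small $L_1$ norm is asymptotically nonrandom, however large the class.

**Lemma 3.2.** *Let $Y_1,\dots,Y_N$ be i.i.d. Let $\mathcal F$ be a nonempty class of $\mathbb R^d$-valued functions, indexed measurably as in Section 2, with square-integrable envelope $G$. Put $\kappa=\sup_{f\in\mathcal F} E|f(Y_1)|$. For $z\in\mathbb R^d$ let*
$$\Phi=\min\Big\{1,\ \inf_{f\in\mathcal F}\Big|z+N^{-1/2}\sum_{i=1}^N f(Y_i)\Big|^2\Big\}.$$
*Then, for every $M>0$,*
$$\mathrm{Var}\,\Phi\le 4E[G^2 1\{G>M\}]+8M\kappa+2M(2|z|+EG^2)/\sqrt N .$$

**Lemma 3.3.** *For $v,r>0$ there are $a,c>0$, depending only on $v,r,d$, with the following property. If finitely many independent centered vectors $\zeta_i\in\mathbb R^d$ satisfy $|\zeta_i|\le a$ and $\sum_iE|\zeta_i|^2\le v$, then $\Pr(|\sum_i\zeta_i|<r)\ge c$.*

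We say that a scheme with weights $w$ *reduces to* a simple scheme with weights $u$ if one can generate $\tilde u_1,\dots,\tilde u_N$ in a fixed interval $[0,K]$ such that:

- they are independent given $(X_i,w_i)_{i\le N}$;
- with probability tending to one, their conditional means are $w_1,\dots,w_N$;
- the law of $\mathbb P_N^{\tilde u}$ is contiguous to that of $\mathbb P_N^u$.

The *Bernoulli scheme* has zero offset and weights $\xi_i/t$, with $\xi_i$ i.i.d. Bernoulli$(t)$ and independent of the data. We use three facts.

**(R1)** RS reduces to every simple scheme. Draw $\tilde u_i$ from the conditional law of $u_i$ given $X_i$.

**(R2)** Every admissible scheme reduces to a Bernoulli scheme. This is A.3.1.

**(R3)** The Bernoulli scheme inherits (C) and (L) from RS.

To see (R3), condition on the $\xi_i$. The kept observations form a random sample of size $n$, where $n/N\to t$, and the weighted measure is $(n/tN)\mathbb P_n$. This gives (C). For (L), we have $\sqrt N(n/tN-1)\mathbb P_n\psi_0=o_p(1)$. Outside an event of vanishing probability, $B_N(\epsilon,\delta)$ therefore implies the RS event $B_n(2\epsilon,\sqrt t\,\delta/2)$ for the kept sample.

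**Theorem 3.4 (Transfer of consistency).** *Suppose $|\psi_\alpha|\le\bar\psi$ for all $\alpha$, with $P\bar\psi<\infty$. If RS has (C), so does every admissible scheme. If some simple scheme has (C), so does RS. The requirements on $Z_N$ are not needed here.*

*Proof.* By (R1)–(R3), it suffices to show that if $w$ reduces to $u$ and (C) fails for $w$, then it fails for $u$. There are $\delta>0$, $\epsilon_N\to0$ and a subsequence along which, with probability bounded away from zero, some $\alpha$ has $\|\alpha-\alpha_0\|>\delta$ and $|\mathbb P_N^w\psi_\alpha|<\epsilon_N$.

Condition on the data and fix such an $\alpha$. With probability tending to one, the conditional second moment of $(\mathbb P_N^{\tilde u}-\mathbb P_N^w)\psi_\alpha$ is at most
$$K^2\,(\mathbb P_N\bar\psi)\,\max_i\bar\psi(X_i)/N=o_p(1).$$
So the same event, with $\tilde u$ in place of $w$ and a larger null sequence $\epsilon_N$, has probability bounded away from zero. Contiguity carries this to $u$. The offsets are $o_p(1)$ and play no role. ∎

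This argument does not suffice for (L). Thinning moves the estimating equation by a quantity of order $N^{-1/2}$, so a root does not remain an approximate root. We use Lemma 3.2 to separate the two terms of (3.1).

**Theorem 3.5 (Transfer of asymptotic linearity).** *Under Condition M, the following are equivalent:*

1. *RS has property (L);*
2. *some simple scheme has property (L);*
3. *every admissible scheme has property (L).*

*Proof.* RS is itself simple and admissible. By (R1)–(R3), it suffices to prove the following: if an admissible scheme $(w,Z_N)$ reduces to a simple scheme $(u,Z_N')$, and (L) fails for the first, then (L) fails for the second.

*Step 1: find a set of bad values of $Z_N$.* There are $\delta>0$, $\epsilon_N\to0$ and a subsequence along which the events $B_N=B_N(\epsilon_N,3\delta)$ of the first scheme have probability bounded away from zero. Pass to a further subsequence on which both the law of $Z_N$ and the finite measure $\Pr(B_N,\ Z_N\in\cdot\,)$ converge weakly. All limits below are taken along this subsequence.

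The second limit $\mu$ is nonzero and is dominated by the first, so it is absolutely continuous by A.3.2. Its support therefore contains a compact set $\mathcal K$ of positive Lebesgue measure. For $z\in\mathcal K$ and $r>0$,
$$\liminf_N\Pr(B_N,\ |Z_N-z|<r)>0. \tag{3.4}$$
Define the nonrandom set
$$\mathcal A_N(z)=\{\alpha:\ \|\alpha-\alpha_0\|<\epsilon_NN^{-\beta},\ |\sqrt ND(\alpha)+z|>2\delta\}$$
and the distance
$$\Delta_N^w(z)=\inf_{\alpha\in\mathcal A_N(z)}|z+\sqrt N\,\mathbb P_N^wg_\alpha| .$$
Fix $0<r<\min(\delta,1/4)$. By (3.1), the event in (3.4) implies $\Delta_N^w(z)<2r$ for large $N$. Hence
$$\liminf_N\Pr\{\Delta_N^w(z)<2r\}>0,\qquad z\in\mathcal K .$$

*Step 2: change the weights.* Condition on $(X_i,w_i)_{i\le N}$. If $\Delta_N^w(z)<2r$, fix an $\alpha$ that witnesses this inequality. Apply Lemma 3.3 to
$$\zeta_i=(\tilde u_i-w_i)g_\alpha(X_i)/\sqrt N,\qquad v=K^2(PG^2+1).$$
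Its hypotheses hold with probability tending to one, because $\max_iG(X_i)=o_p(\sqrt N)$ and $\mathbb P_NG^2\to PG^2$. So $\Delta_N^{\tilde u}(z)<3r$ with conditional probability at least $c$. The variable $\Delta_N^{\tilde u}(z)$ is a function of $\mathbb P_N^{\tilde u}$, and contiguity gives
$$\liminf_N\Pr\{\Delta_N^u(z)<3r\}>0. \tag{3.5}$$

*Step 3: raise the probability to one.* Apply Lemma 3.2 to $Y_i=(X_i,u_i)$ and the functions $u\,g_\alpha(x)$, $\alpha\in\mathcal A_N(z)$. The envelope $uG(x)$ is fixed, and $\kappa=\sup_{\mathcal A_N(z)}P|g_\alpha|\to0$ by ⑤. Letting $N\to\infty$ and then $M\to\infty$ shows that $\Phi=\min\{1,\Delta_N^u(z)^2\}$ has vanishing variance. With (3.5) this forces $\limsup E\Phi\le9r^2$. Since $16r^2<1$,
$$\Pr\{\Delta_N^u(z)<4r\}\to1,\qquad z\in\mathcal K. \tag{3.6}$$

*Step 4: substitute $Z_N'$.* Cover $\mathcal K$ by finitely many open balls of radius $r$ with centers $z_j\in\mathcal K$. With probability tending to one, the event in (3.6) occurs for all $z_j$ together. If also $|Z_N'-z_j|<r$ for some $j$, then some $\alpha\in\mathcal A_N(z_j)$ satisfies
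$$|Z_N'+\sqrt N\,\mathbb P_N^ug_\alpha|<5r,\qquad |\sqrt ND(\alpha)+Z_N'|>\delta .$$
So the second scheme has $\liminf_N\Pr B_N(5r,\delta)\ge\nu(\mathcal K)$, where $\nu$ is the nonsingular normal limit of $Z_N'$. This bound is positive and does not depend on $r$. Hence (L) fails for the second scheme. ∎

**Corollary 3.6 (Two-phase, calibrated and bootstrap estimators).** *Assume Condition M and that RS has (L). Let $\hat\alpha$ satisfy $\|\hat\alpha-\alpha_0\|=o_p(N^{-\beta})$ and $\Psi_N(\hat\alpha)=o_p(N^{-1/2})$ for an admissible scheme of Section 3.1. Then (3.3) holds. In particular:*

*(a) For the VPS, augmented and calibrated schemes, $\sqrt ND(\hat\alpha)\rightsquigarrow N(0,\Sigma_\phi)$, where $\phi$ is respectively zero, the augmentation function, or the projection in Lemma 3.1(a).*

*(b) Let $\hat\alpha$ and $\hat\alpha^b$ be such roots for RS and for a bootstrap with bounded multipliers of variance $v$. The conditional law of $\sqrt N\{D(\hat\alpha^b)-D(\hat\alpha)\}$ given the data converges in probability to $N(0,v\Sigma)$.*

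*When $\beta=0$, consistency need not be assumed if RS has (C) and $\psi$ has an integrable envelope.*

*Proof.* Combine Theorems 3.4 and 3.5 with (3.2) and Lemma 3.1. In (b) the statistic equals $-N^{-1/2}\sum_i(w_i-1)\psi_0(X_i)+o_p(1)$, and the conditional Lindeberg theorem applies. ∎

For a Euclidean parameter, the classical sufficient condition for (L) is Huber's. In the form used by Pakes and Pollard (1989), it requires that for every $\epsilon_N\downarrow0$,
$$\sup_{|\alpha-\alpha_0|\le\epsilon_N}\frac{|\mathbb G_Ng_\alpha|}{1+\sqrt N|\alpha-\alpha_0|}\to_p0. \tag{H}$$
The freedom to choose the offset in Theorem 3.5 yields a converse.

**Theorem 3.7 (Necessity of Huber's condition for one equation).** *Let $d=1$, $\mathbb L_0\subset\mathbb R$ and $\beta=0$. Assume Condition M and ④, with $D(\alpha)=\dot\Psi_0(\alpha-\alpha_0)$. Then RS has (L) if and only if (H) holds.*

*Proof.* Take $\alpha_0=0$. Under (H) and ④,
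$$\sqrt N\Psi_N(\alpha)=Z_N+\sqrt ND(\alpha)+o_p(1+\sqrt N|\alpha|)$$
uniformly on shrinking neighborhoods. This gives first the $\sqrt N$ rate for approximate roots and then (L).

Now assume (L). Put $\bar g_\alpha=g_\alpha-Pg_\alpha$ and $\bar G=G+PG$. For small $r$ let
$$S_n(r)=\sup_{|\alpha|\le r}\Big|\sum_{i\le n}\bar g_\alpha(X_i)\Big|,\qquad m_N=N^{-1/2}ES_N(N^{-1/2}).$$
The Efron–Stein inequality gives $\mathrm{Var}\,S_n(r)\le nP\bar G^2$. Averaging over subsamples shows that $ES_n(r)/n$ is nonincreasing in $n$.

*Step 1: $m_N\to0$.* Suppose $m_N\ge\delta>0$ along a subsequence. Let $n\le N$ be the least integer with $ES_n(N^{-1/2})\ge\delta\sqrt N$. This expectation is at most $\delta\sqrt N+P\bar G$. On a pilot sample $X_1',\dots,X_n'$, choose $\hat\alpha$ with $|\hat\alpha|\le N^{-1/2}$ attaining the supremum to within 1. Set
$$A_N=\sqrt ND(\hat\alpha),\qquad T_N=N^{-1/2}\sum_{i\le n}\bar g_{\hat\alpha}(X_i'),\qquad \tau_N^2=N^{-1}\sum_{i\le n}\bar g_{\hat\alpha}^2(X_i').$$
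These variables are tight, $E|T_N|\to\delta$, and $ET_N^2$ is bounded. Along a further subsequence, $(A_N,T_N,\tau_N)\rightsquigarrow(A,T,\tau)$ with $E|T|=\delta$.

Draw an independent $U$ uniform on $(0,1)$. Given $U$, put $X_i=X_i'$ with probability $U$, independently for $i\le n$. Draw all other $X_i$, $i\le N$, afresh from $P$. The resulting sample is i.i.d. from $P$.

The fresh observations contribute $o_p(1)$ to $\mathbb G_Ng_{\hat\alpha}$, by ⑤. The conditional Lindeberg theorem applies to the retained ones, because $\max_i\bar G(X_i')=o_p(\sqrt N)$. Thus, jointly with $(A_N,T_N,\tau_N)$,
$$\mathbb G_Ng_{\hat\alpha}\rightsquigarrow Y=UT+\sqrt{U(1-U)}\,\tau\zeta ,$$
where $\zeta$ is standard normal and $U$, $\zeta$ and $(A,T,\tau)$ are independent. Given $(A,T,\tau)$ with $T\neq0$, the variable $Y$ has a density.

Choose $c>0$ with $\Pr(|T|>c)>0$ and $\Pr(|T|=c)=0$. On $\{|T_N|>c\}$ define
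$$Z_N=-\sqrt N\,\mathbb P_Ng_{\hat\alpha}=-A_N-\mathbb G_Ng_{\hat\alpha}+o(1).$$
Off this event, and for $N$ outside the subsequence, let $Z_N$ be an independent standard normal variable. The scheme with $w_i=1$ and $b_N=Z_N/\sqrt N-\mathbb P_N\psi_0$ is admissible.

On $\{|T_N|>c\}$, the point $\hat\alpha$ is an exact root for this scheme. Yet $\sqrt ND(\hat\alpha)+Z_N=-\mathbb G_Ng_{\hat\alpha}+o(1)$ has a continuous limit law on that event. This contradicts Theorem 3.5.

*Step 2: pass to larger radii.* Let $r_j=2^{-j}$. For large $j$ with $4^j\le N$, monotonicity gives $ES_N(r_j)\le Nr_jm_{4^j}$.

Fix $\delta>0$ and $M\ge1$, and consider those $j$ with $M/\sqrt N\le r_j\le2\epsilon_N$. For large $N$ they all have $m_{4^j}\le\delta/2$. By Chebyshev's inequality, the probability that $S_N(r_j)>\delta Nr_j$ for one of them is at most
$$\sum_j\frac{4P\bar G^2}{\delta^2Nr_j^2}\le\frac{6P\bar G^2}{\delta^2M^2}.$$
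Outside this event, $|\mathbb G_Ng_\alpha|\le2\delta\sqrt N|\alpha|$ whenever $M/\sqrt N<|\alpha|\le\epsilon_N$.

For the remaining range, take $j$ with $M/\sqrt N\le r_j<2M/\sqrt N$. Then $E\sup_{|\alpha|\le M/\sqrt N}|\mathbb G_Ng_\alpha|\le2Mm_{4^j}\to0$. Letting $M\to\infty$ proves (H). ∎

## 4. Three Examples

In each example $\alpha_0=0$, $\beta=0$, $\psi$ is uniformly bounded, and $\psi_\alpha=\psi_0-\alpha$ almost surely for every fixed $\alpha$. So ②, ④ and ⑤ hold, with $D(\alpha)=-\alpha$. We will also check ①, which then gives (C) under RS.

The perturbations are supported on countable sets. This is a standard way to violate equicontinuity; see Escanciano and Gazzei (2026) for a recent use. The work lies in hiding them from every RS approximate root.

We use a coding device. If $\mathcal T$ is a nonempty perfect compact metric space and $\mathcal S$ a nonempty standard Borel space, there is a Borel map $\mathcal T\to\mathcal S$ all of whose fibers are dense. To obtain it, choose disjoint nowhere dense Cantor sets, one in each member of a countable base. Map each of them onto $\mathcal S$, and map the remainder to a point.

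In Sections 4.1 and 4.2, $X$ is uniform on $[-1,1]^2=\mathbb L_0$ and $\psi_0(x)=x$. By the local limit theorem, the densities of $\sqrt N\bar X$ are uniformly bounded.

### 4.1 Equicontinuity can fail at the estimator

**Theorem 4.1.** *There is an estimating function with $d=2$ for which ① holds and RS has (L), but*
$$\inf_{r>0}\ \sup_{|\alpha-\bar X|<r}|\mathbb G_Ng_\alpha|$$
*is bounded away from zero in probability.*

*Proof. Step 1: define the function.* Nikodym (1927) constructed a subset of a square, of full measure, each point of which lies on a line meeting the set at that point only. Take the square to be $[-3,3]^2$, and enclose the complement of this subset in a null $G_\delta$ set $O$. For almost every $z$ in the annulus $1<|z|<2$ there is then a unit vector $e$ with
$$z+se\in O\quad\text{for all }0<s\le1/2. \tag{4.1}$$
Containment of a compact segment in an open set is an open condition. So the pairs $(z,e)$ satisfying (4.1) form a $G_\delta$ set, and $e=e(z)$ can be chosen measurably. By Lusin's theorem, there are disjoint perfect compact subsets $K_2,K_3,\dots$ of the annulus, covering almost all of it, on each of which (4.1) holds and $e$ is continuous.

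On each $K_m$, let $z$ code a finite subset $F(z)$ of the sample space. If $\alpha=2^{-k}z$ with $k\ge1$, $z\in K_m$ and $|F(z)|\le8^k$, put
$$h_\alpha=2^{-k}m^{-1}e(z)1_{F(z)} .$$
Otherwise put $h_\alpha=0$. Let $\psi_\alpha(x)=x-\alpha-h_\alpha(x)$. Almost surely, for all $\alpha$,
$$|\mathbb P_Nh_\alpha|\le2^{-k}\min(1,8^k/N)\le N^{-1/3},$$
which gives ①.

*Step 2: verify (L).* Suppose that $B_N(\epsilon,\delta)$ occurs with $\epsilon\le\min(1,\delta/2)$, and that $|Z_N|\le M$. The offending $\alpha$ has $\sqrt N|\mathbb P_Nh_\alpha|>\delta/2$. Writing $\lambda=\sqrt N2^{-k}$, we obtain $z\in K_m$ and $0<s\le1/m$ with
$$|Z_N-\lambda\{z+se(z)\}|<\epsilon,\qquad \lambda s>\delta/2 .$$
Since $s\le1/2$ and $|z+se(z)|\ge1/2$, it follows that $\delta<\lambda\le2M+2$ and $s\ge s_0=\delta/(4M+4)$.

The set
$$E=\bigcup_{2\le m\le1/s_0}\{z+se(z):\ z\in K_m,\ s_0\le s\le1/m\}$$
is compact, and it is null by (4.1). For each $N$, the number of possible $\lambda$ is bounded in terms of $M$ and $\delta$. Hence $\Pr\{B_N(\epsilon,\delta),\,|Z_N|\le M\}$ is at most a constant $C(M,\delta)$ times the area of the $(\epsilon/\delta)$-neighborhood of $E$. Letting $\epsilon\to0$ and then $M\to\infty$ gives (L).

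*Step 3: show that equicontinuity fails.* With probability tending to one, $\bar X=2^{-k}z$ with $z\in K_m$ for some $m$, and $8^k\ge N$. Both $|Z_N|$ and $1/|Z_N|$ are $O_p(1)$. Moreover $m=O_p(1)$, because $Z_N$ has a bounded density and the area of $\bigcup_{m>m_0}K_m$ tends to zero as $m_0\to\infty$.

Points of $K_m$ arbitrarily close to $z$ code the set $\{X_1,\dots,X_N\}$. At the corresponding $\alpha$,
$$|\mathbb G_Ng_\alpha|=\sqrt N2^{-k}/m\ge|Z_N|/(2m). \qquad ∎$$

Corollary 3.6 gives the weighted and calibrated limit theorems for this function, although neither ③ nor (H) holds.

### 4.2 Unbounded weights

**Theorem 4.2.** *Let the weights be independent of the $X_i$, with $N^{-1}\sum_i w_i\to_p1$ and $N^{-1}\sum_i w_i^2=O_p(1)$. Suppose that, for every $m$, the fraction of weights that are at least $m$ converges in probability to a positive constant. Then there is an estimating function with $d=2$ for which ① holds and RS has (L), but with probability tending to one $\mathbb P_N^w\psi_\alpha=0$ has an exact root $\hat\alpha$, where $\hat\alpha\to_p0$ and $\sqrt N|\hat\alpha|\to_p\infty$.*

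The hypotheses hold for Efron's bootstrap and for all unbounded i.i.d. multipliers of mean one and finite variance. Taking $V$ independent of $X$, they also hold for every VPS design with $E\{1/\pi_0(V)\}<\infty$ and $\operatorname{ess\,inf}\pi_0(V)=0$.

*Proof. Step 1: define the function.* Choose $m_N\to\infty$, with $1\le m_N\le\sqrt N$, so slowly that with probability tending to one at least $N^{2/3}+1$ weights are at least $m_N$. Put
$$k_N=\lceil(N/m_N)^{2/3}\rceil,\qquad \omega(k)=\sup\{m_N^{-1/4}:k_N\ge k\}.$$
Then $k_N\to\infty$ and $\omega(k)\to0$.

Let the first coordinate $\alpha_1$ code a triple $(F,a,\ell)$, where $F$ is a finite set of size $k\ge1$, $a\in\mathbb R$ and $\ell>0$. Define
$$h_\alpha=k^{-1/4}\min\{1,|\alpha_1-a|/\ell\}\;1\{k^{3/4}|\alpha_2|\le\omega(k)\}\;1_F,$$
$$\psi_\alpha(x)=(x_1-\alpha_1+h_\alpha(x),\ x_2-\alpha_2).$$
Almost surely $\sup_\alpha\mathbb P_Nh_\alpha\le N^{-1/4}$, which gives ①.

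*Step 2: verify (L).* If $\sqrt N|\alpha_2|\ge c>0$, then
$$\sqrt N\,\mathbb P_Nh_\alpha\le\sup_k\min\{k^{3/4}/\sqrt N,\ \omega(k)/c\}\to0 .$$
For $\epsilon<\delta$ and large $N$, an $\alpha$ witnessing $B_N(\epsilon,\delta)$ must therefore have $\sqrt N|\alpha_2|<c$. The second equation then gives $\sqrt N|\bar X_2|<c+\epsilon$. This has probability $O(c+\epsilon)$, and $c$ is arbitrary.

*Step 3: construct the root.* Let $p_i=w_i/\sum_jw_j$, and let $F$ consist of the $k_N$ observations of largest weight. Put
$$a=\sum_ip_iX_{i1},\qquad \hat\alpha_2=\sum_ip_iX_{i2},\qquad \ell=k_N^{-1/4}\sum_ip_i1_F(X_i).$$
The first two quantities are $O_p(N^{-1/2})$. Also $\ell\le k_N^{-1/4}\to0$ and $\sqrt N\ell\ge(1+o_p(1))\sqrt{m_N}$. Finally, $k_N^{3/4}|\hat\alpha_2|=O_p(m_N^{-1/2})$ is at most $\omega(k_N)$ with probability tending to one.

Choose $\hat\alpha_1\in(a+\ell/2,a+\ell)$ coding $(F,a,\ell)$. Then $\sum_ip_ih_{\hat\alpha}(X_i)=\hat\alpha_1-a$, so $\hat\alpha$ is an exact root. ∎

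### 4.3 Infinitely many equations

Now let $\psi_\alpha$ take values in $\ell^\infty(H)$, and read (C), (L) and ①–⑤ uniformly over $H$. If $\pi_0$ is constant, VPS is the Bernoulli scheme. The proof of (R3) then transfers (L) whenever $\|\mathbb G_N\psi_0\|_H=O_p(1)$. No other VPS design has this property.

**Theorem 4.3.** *Suppose $\pi_0(V)\ge\sigma>0$ is not almost surely constant, and let $p<1$. There are a data vector $X$ and an estimating function with countably many coordinates such that ① holds, RS has (L), and the VPS equation has a unique root $\hat\alpha$ with probability tending to one, which satisfies*
$$\liminf_N\Pr\{\|\hat\alpha\|\ge N^{-1/4}/2\}\ge p .$$
*The same holds for the calibrated equation.*

*Proof.* The construction rests on the familiar fact that Gaussian sequences with different variances have singular laws.

*Step 1: define the function.* Choose $\pi_1<\pi_2$ so that $A_1=\{\pi_0\le\pi_1\}$ and $A_2=\{\pi_0\ge\pi_2\}$ have positive probabilities $q_1$ and $q_2$. Let $X=(V,Y)$, with $Y$ uniform on $[0,1]$ and independent of $V$. Let $r_j$ be the Rademacher functions. Define $\chi(x)$ by three blocks of coordinates, for $j\ge1$:
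$$\chi_{lj}(x)=\frac{1_{A_l}(v)\,r_j(y)}{j\sqrt{q_l}}\quad(l=1,2),\qquad \chi_{3j}(x)=\frac1j\Big(y^j-\frac1{j+1}\Big).$$
This vector is centered and bounded in $\ell^2$. Hence $\mathbb G_N\chi$ converges weakly in $c_0$ to a Gaussian vector $\mathbb G\chi$.

Choose $\lambda>1$ and $\kappa\in(0,1)$ with $\lambda(1+\kappa)/(1-\kappa)<\pi_2/\pi_1$. Choose $k_0$ with $2^{3-k_0}/\kappa^2\le1-p$. Consider the closed cone
$$\mathcal C=\Big\{\eta\in c_0:\ \sum_{j\le2^k}(j\eta_{1j})^2\ge\lambda\sum_{j\le2^k}(j\eta_{2j})^2\ \text{ for all }k\ge k_0\Big\}.$$
Let $\mu_\eta$ be the probability measure on $[0,1]$ with moments $j\eta_{3j}+1/(j+1)$, if one exists, and the zero measure otherwise. Moments determine such a measure uniquely and measurably.

For $\alpha=(\theta,\eta)$ in a sufficiently large ball of $\mathbb R\times c_0$, put
$$h_\eta(y)=1_{\mathcal C}(\eta)\,\mu_\eta(\{y\})^{1/4},\qquad \psi_\alpha(x)=\big(\sqrt y-\tfrac23-\theta+h_\eta(y),\ \chi(x)-\eta\big).$$
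The $Y_i$ are almost surely distinct, so Jensen's inequality gives $\sup_\eta\mathbb P_Nh_\eta\le N^{-1/4}$. Thus ① holds.

*Step 2: verify (L).* The variables $j\,\mathbb G\chi_{lj}$, for $l=1,2$ and $j\ge1$, are i.i.d. standard normal. By the strong law, $\Pr(\mathbb G\chi\in\mathcal C)=0$.

For $\epsilon<\delta$, an $\alpha$ witnessing $B_N(\epsilon,\delta)$ must have $\eta\in\mathcal C$. Then $\mathbb G_N\chi$ is within $\epsilon$ of $\sqrt N\eta\in\mathcal C$. Therefore
$$\limsup_N\Pr B_N(\epsilon,\delta)\le\Pr\{\operatorname{dist}(\mathbb G\chi,\mathcal C)\le\epsilon\},$$
which tends to zero with $\epsilon$.

*Step 3: solve the weighted equation.* Let $p_i=w_i/\sum_jw_j$, for the VPS or the calibrated weights. The equation forces $\hat\eta=\sum_ip_i\chi(X_i)$, so $\mu_{\hat\eta}=\sum_ip_i\delta_{Y_i}$. It follows that
$$\hat\theta=\sum_ip_i\big(\sqrt{Y_i}-\tfrac23\big)+1_{\mathcal C}(\hat\eta)\sum_ip_i^{5/4}.$$
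The first sum is $O_p(N^{-1/2})$, and $\sum_ip_i^{5/4}\ge N^{-1/4}$. It remains to bound $\Pr(\hat\eta\in\mathcal C)$ from below.

Condition on all $(V_i,R_i)$, which fixes the weights. The $r_j(Y_i)$ are independent signs. So for each $l=1,2$, the variables $j\hat\eta_{lj}$, $j\ge1$, are i.i.d. and centered. They have variance $v_l=\sum_ip_i^21_{A_l}(V_i)/q_l$ and fourth moment at most $3v_l^2$. Moreover
$$Nv_l\to_pE\{1/\pi_0(V)\mid V\in A_l\},$$
so the limit of $v_1/v_2$ is at least $\pi_2/\pi_1$.

By Chebyshev's inequality, $2^{-k}\sum_{j\le2^k}(j\hat\eta_{lj})^2$ differs from $v_l$ by more than $\kappa v_l$ with conditional probability at most $2^{1-k}/\kappa^2$. Summing over $l=1,2$ and $k\ge k_0$ gives at most $1-p$. Hence $\liminf_N\Pr(\hat\eta\in\mathcal C)\ge p$. ∎

## 5. Discussion

### 5.1 Summary

For finitely many equations, a proof of the RS Z-theorem can be reused without being opened. After Condition M is checked, the weighted, calibrated, stratified and bounded bootstrap expansions follow. The RS hypothesis cannot be weakened for VPS, since it is also necessary.

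The examples identify the designs for which this reuse is always valid. Among VPS designs with $E\{1/\pi_0(V)\}<\infty$, it is valid for all finite systems satisfying Condition M exactly when $\pi_0$ is essentially bounded below. Among designs with $\pi_0$ bounded below, it is valid for all infinite systems exactly when $\pi_0$ is constant. In the $\ell^\infty(H)$ setting of Hu (2024), the Donsker condition therefore cannot be replaced by the RS conclusion, even when her other four conditions are kept.

### 5.2 Limitation

The hypothesis concerns all approximate roots, as the standard Z-theorems do. A limit theorem for one specially selected root does not establish it. Like those theorems, ours do not assert that roots exist.

Condition M asks for a nonsingular $\Sigma$ and a square-integrable envelope, whereas Saegusa and Wellner (2013) need only an integrable envelope under their Donsker assumption. We proved necessity of the RS conclusion only for simple schemes. We do not know whether ⑤ can be removed.

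## Appendix A

*Proof of Lemma 3.2.* Define $\Phi_i$ as $\Phi$, but omit the $i$th summand and keep the factor $N^{-1/2}$. The map $s\mapsto\min(1,|s|^2)$ is 2-Lipschitz, so
$$|\Phi-\Phi_i|\le2G(Y_i)/\sqrt N. \tag{A.1}$$
Condition on the observations other than $Y_i$, and evaluate the criterion for $\Phi$ at a near-minimizer for $\Phi_i$. That function does not depend on $Y_i$, so
$$E(\Phi-\Phi_i)_+\le2\kappa/\sqrt N. \tag{A.2}$$

Next we claim that
$$\sum_i(\Phi_i-\Phi)\le2|z|+N^{-1}\sum_iG^2(Y_i). \tag{A.3}$$
This is clear if $\Phi=1$. Otherwise take $f$ for which $s=z+N^{-1/2}\sum_if(Y_i)$ has $|s|<1$. Then
$$\sum_i\Phi_i\le\sum_i|s-N^{-1/2}f(Y_i)|^2=N|s|^2-2s^T(s-z)+N^{-1}\sum_i|f(Y_i)|^2 .$$
Since $-2s^T(s-z)\le2|z|$, letting $|s|^2\downarrow\Phi$ proves (A.3).

By exchangeability, (A.2) and (A.3),
$$E|\Phi-\Phi_1|=2E(\Phi-\Phi_1)_++E(\Phi_1-\Phi)\le\frac{4\kappa}{\sqrt N}+\frac{2|z|+EG^2}{N}.$$
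The Efron–Stein inequality states that $\mathrm{Var}\,\Phi\le\sum_iE(\Phi-\Phi_i)^2$ whenever each $\Phi_i$ does not depend on $Y_i$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Splitting according to whether $G(Y_i)>M$ and using (A.1) gives
$$\mathrm{Var}\,\Phi\le4E[G^21\{G>M\}]+2M\sqrt N\,E|\Phi-\Phi_1| .$$
The last two displays give the result. ∎

*Proof of Lemma 3.3.* Otherwise there is a sequence of such sums in which the bound on the summands and the probability of the ball both tend to zero. Along a subsequence the covariance matrices converge. By the Lindeberg theorem, the sums then converge to a centered normal law, possibly singular. That law gives positive mass to every open ball about zero, which is a contradiction. ∎

## Appendix B

*Proof of Lemma 3.1(a).* The calibration equation is the stationarity condition of the convex function
$$\gamma\mapsto\mathbb P_N(We^{-\gamma^T\tilde V}+\gamma^T\tilde V).$$
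At zero, its gradient is $-\mathbb P_N(W-1)\tilde V=O_p(N^{-1/2})$ and its Hessian tends to $Q\tilde V\tilde V^T$. Its third derivatives are locally bounded. So a unique solution exists with probability tending to one, and
$$\hat\gamma=(Q\tilde V\tilde V^T)^{-1}\mathbb P_N(W-1)\tilde V+o_p(N^{-1/2}).$$
Expanding the weights gives $Z_N=\mathbb G_N\{\psi_0+(W-1)(\psi_0-\phi)\}+o_p(1)$. This proves the stated limit and A.3.2.

For A.3.1, take $t=\sigma/4$ and write $w_i=W_i(1+e_i)$, where $\max_i|e_i|=O_p(N^{-1/2})$. Given the data, compare thinning with probabilities $tw_i$ to thinning with probabilities $tW_i$. When $\max_itw_i\le1/2$, the likelihood ratio has second moment
$$\prod_i\Big\{1+e_i^2\frac{tW_i}{1-tW_i}\Big\}\le\exp\Big(\sum_ie_i^2\Big)=O_p(1).$$
By the conditional Cauchy–Schwarz inequality, events of vanishing probability under the second thinning have vanishing probability under the first. The second thinning produces exactly the reference law in A.3.1. ∎

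*Proof of Lemma 3.1(b).* Choose $t$ so that $tw_i\le1/2$, and let $k_j$ be the number kept in stratum $j$. Given these counts, $\sum_i\xi_i\delta_{X_i}$ has the same law under the design and under the reference thinning. It therefore suffices to prove contiguity for the counts.

Given the labels and weights, the $k_j$ are independent sums of independent Bernoulli variables. Each has mean $tN_j+O_p(\sqrt N)$ and variance between half its mean and its mean. Hence $k_j-tN_j=O_p(\sqrt N)$. The largest atom of such a sum is at most a constant divided by its standard deviation. So, with probability tending to one, every conditional point probability of $(k_1,\dots,k_J)$ is at most $CN^{-J/2}$.

Under the reference thinning, given the labels, the counts are independent Binomial$(N_j,t)$. By the de Moivre–Laplace theorem, with probability tending to one their point probabilities are at least $c_MN^{-J/2}$ on the set where all $|k_j-tN_j|\le M\sqrt N$. The likelihood ratio is thus bounded on a set of probability arbitrarily close to one, which proves A.3.1.

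For A.3.2, let $m_j=E(\psi_0\mid S=j)$ and write
$$Z_N=N^{-1/2}\sum_iw_i\{\psi_0(X_i)-m_{S_i}\}+N^{-1/2}\sum_jm_j\sum_{S_i=j}w_i .$$
The second term is $O_p(1)$ and is fixed given the labels and weights. The first satisfies the conditional Lindeberg condition, with bounded covariance
$$\sum_j\Big(N^{-1}\sum_{S_i=j}w_i^2\Big)\mathrm{Var}(\psi_0\mid S=j).$$
By the Cauchy–Schwarz inequality, the $j$th coefficient is at least $\Pr(S=j)+o_p(1)$. So $Z_N$ is tight, and every limit point is a mixture of nonsingular normal laws. ∎
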